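\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kT}{\kappa_{\mathrm{tanimoto}}}
\DeclareMathOperator{\sgn}{sgn}

\title{On the classification of Tanimoto-type kernels\\ on real valued functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Tanimoto kernel of two real valued functions $f$ and $g$ is a positive
definite expression in the $L_1$ norms of $f$, $g$ and $f-g$. This paper
determines all positive definite expressions in these three norms, on every
infinite dimensional $L_p$ space, $0<p<\infty$, with no regularity assumption.
Up to an explicit singular term, they are the power series in the intersection
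kernel whose coefficients are positive definite kernels of $\|f\|$ and $\|g\|$.
For $p>2$ the series reduces to its constant term. For continuous kernels this
collapse takes place already in dimension four, and in the optimal dimension
three when $p>4$. We then give explicit features and a criterion for strict
positive definiteness. Finally, we find all positive definite functions of the
Tanimoto kernel and all positive definite symmetric Tversky indexes.
\end{abstract}

\section{Introduction}

Objects in machine learning, and molecules in particular, are often compared
through the attributes that they share. The most common similarity measures use
only three numbers: the sizes of the two objects and the size of their overlap.
Such a measure is an inner product of features exactly when it is positive
definite. This was proved for the Jaccard index, or Tanimoto kernel, by Gower
\cite{Gower}, and for its MinMax version by Ralaivola et al.\ \cite{Ralaivola}.
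Szedmak and Bach \cite{SB} extended the kernel to real valued functions, in the
form
\begin{equation}\label{eq:T}
\kT(f,g)=\frac{\|f\|_1+\|g\|_1-\|f-g\|_1}{\|f\|_1+\|g\|_1+\|f-g\|_1},
\end{equation}
and derived explicit features; for vectors see also Li \cite{Li}. Gardner et
al.\ \cite{Gardner} showed that the Tanimoto normalization can be applied to any
positive definite kernel. Tripp et al.\ \cite{Tripp} expanded its Euclidean
version into a power series. These results establish positive definiteness for
particular formulas.

Complete descriptions are known under additional symmetry. In Hilbert space one
can use rotations. Schoenberg \cite{Sch42} described the continuous isotropic
kernels on the Hilbert sphere, and Christensen and Ressel \cite{CR} removed the
continuity assumption. Extensions to products were given in \cite{BP,GM}, and
Benning and Sch\"olpple \cite{BS} described the continuous rotation invariant
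kernels on the whole space. In $L_p$ one can use translations. Bretagnolle,
Dacunha-Castelle and Krivine \cite{BDK} found the continuous positive definite
functions of $\|f-g\|_p$ alone. For $p>2$ these are constant already in
dimension three. This is due to Lisitsky and Zastavnyi \cite{Zas}, following
Koldobsky's solution of Schoenberg's problem \cite{Kol}; see \cite{Kol09} for
the history. The kernel \eqref{eq:T} has neither of these symmetries.

Our aim is to pass from the single formula \eqref{eq:T} to the list of all
positive definite formulas in the three norms, for every exponent $p$.
Theorem~\ref{thm:p} gives this list in infinite dimensions. Its continuous case
for $p=2$ is the infinite dimensional theorem of \cite{BS}, and its continuous
translation invariant members are the kernels of \cite{BDK}. The sufficiency
part uses standard closure rules; the new content is that there are no other
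kernels. Theorem~\ref{thm:fin} solves Schoenberg's problem for $2<p<\infty$
without translation invariance, except when the dimension is three and
$p\le4$.

\subsection{Notations}

Let $\mu$ be a $\sigma$-finite measure on a domain $\mathcal D$ and let
$0<p<\infty$. We write $L_p$ for the real space $L_p(\mu)$, where
$\|f\|_p^p=\int|f|^p\,d\mu$, and $\ell_p^d$ for $\R^d$ with the counting
measure. Since \eqref{eq:T} is undefined at $f=g=0$, kernels on $L_p$ are
considered on the nonzero functions. A kernel is \emph{positive definite} if it
is real and symmetric and all its Gram matrices are positive semidefinite,
written $\succeq0$. It is \emph{strictly} positive definite if, in addition, the
Gram matrices of distinct points are invertible. We put $0^0=1$.

\section{Kernels on functions}\label{sec:ker}

To a pair $f,g\in L_p$ we always assign the numbers
\[
a=\|f\|_p^p,\qquad b=\|g\|_p^p,\qquad
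c=c(f,g)=\tfrac12\bigl(a+b-\|f-g\|_p^p\bigr).
\]
Two kinds of kernels will be used.
\begin{itemize}
\item {\bf Intersection kernel.} This is $c(f,g)$. For $p=1$ it is the measure
of $A_f\cap A_g$, where $A_f$ is the region between the graph of $f$ and the
axis \cite{SB}. For every $p$ it is additive over disjoint parts of
$\mathcal D$, and $c(f,0)=0$, $c(tf,tg)=|t|^pc(f,g)$.
\item {\bf Tanimoto-type kernels.} These are the kernels
$\kappa(f,g)=F(a,b,c)$, where $F$ is an arbitrary real function. The kernel
\eqref{eq:T} corresponds to $p=1$ and $F=c/(a+b-c)$.
\end{itemize}

For fixed $a,b>0$, the number $c$ lies in an interval
$[c_-,c_+]=[c_-(a,b),c_+(a,b)]$. If $p\le1$, the subadditivity of $|\cdot|^p$
gives
\[
c_-=0,\qquad c_+=\min(a,b).
\]
Every value is attained, by $f=(c^{1/p},(a-c)^{1/p},0)$ and
$g=(c^{1/p},0,(b-c)^{1/p})$. If $p>1$, Minkowski's inequality gives
\[
c_-=\tfrac12\bigl(a+b-(a^{1/p}+b^{1/p})^p\bigr)<0,\qquad
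c_+=\tfrac12\bigl(a+b-|a^{1/p}-b^{1/p}|^p\bigr)>0.
\]
Here $c=c_+$ exactly when $g$ is a positive multiple of $f$, and $c=c_-$ exactly
when it is a negative multiple. By connectedness every value is attained in
$\ell_p^2$. We take these triples $(a,b,c)$ as the domain of $F$.

An $L_p$ space of dimension at least $d$ contains $d$ disjointly supported unit
vectors, hence a copy of $\ell_p^d$. Similarly, an infinite dimensional one
contains the space of finitely supported sequences with the $\ell_p$ norm.

\section{Main results}

We state the classification first for the norm used in \eqref{eq:T}, and then
for all exponents. After that we turn to a fixed dimension. The proofs are in
Section~\ref{sec:back}, apart from the construction of features, which is in
Section~\ref{sec:feat}.

\subsection{Integrable functions}

Call a sequence $(\alpha_n)_{n\ge0}$ of positive definite kernels on
$(0,\infty)$ \emph{admissible} if $\sum_n\alpha_n(a,a)a^n<\infty$ for every
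$a>0$.

\begin{theorem}\label{thm:1}
A Tanimoto-type kernel on an infinite dimensional $L_1$ space is positive
definite if and only if
\[
\kappa(f,g)=\sum_{n=0}^\infty\alpha_n\bigl(\|f\|_1,\|g\|_1\bigr)
\left(\frac{\|f\|_1+\|g\|_1-\|f-g\|_1}{2}\right)^{n}
+\beta\bigl(\|f\|_1\bigr)\mathbf 1[f=g]
\]
for an admissible sequence $(\alpha_n)$ and a function $\beta\ge0$. The
representation is unique.
\end{theorem}

The kernel \eqref{eq:T} is obtained from $\alpha_0=\beta=0$ and
$\alpha_n(a,b)=(a+b)^{-n}$, $n\ge1$.

\subsection{Arbitrary exponents}

We call a kernel $\nu$ on $L_p$ \emph{singular} if it has the following form.
For $p\le1$,
\[
\nu(f,g)=\beta(a)\mathbf 1[f=g],\qquad\beta\ge0.
\]
For $p>1$, there are positive definite kernels $\beta_0,\beta_1$ on
$(0,\infty)$ such that
\[
\nu(f,g)=\begin{cases}
\beta_0(a,b)+\beta_1(a,b)\sgn t&\text{if }g=tf\text{ with }t\in\R,\\
0&\text{if $f$ and $g$ are linearly independent.}
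\end{cases}
\]

\begin{theorem}\label{thm:p}
Let $0<p<\infty$. A Tanimoto-type kernel on an infinite dimensional $L_p$ space
is positive definite if and only if
\begin{equation}\label{eq:main}
\kappa(f,g)=\sum_{n=0}^\infty\alpha_n(a,b)\,c^n+\nu(f,g),
\end{equation}
where $(\alpha_n)$ is admissible, $\nu$ is singular, and, if $p>2$,
$\alpha_n=0$ for all $n\ge1$. The series converges absolutely and the
representation is unique.
\end{theorem}

Theorem~\ref{thm:1} is the case $p=1$. The proof of necessity uses only finitely
supported sequences. Hence \eqref{eq:main} also lists the formulas which are
positive definite on $\ell_p^d$ for every $d$.

\subsection{Vectors of fixed dimension}

\begin{theorem}\label{thm:fin}
Suppose that $2<p<\infty$ and $\dim L_p\ge4$, or that $4<p<\infty$ and
$\dim L_p\ge3$. If $F$ is continuous and $\kappa(f,g)=F(a,b,c)$ is positive
definite on $L_p$, then $F$ does not depend on $c$.
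\end{theorem}

Thus no such kernel can distinguish two vectors of the same norm. The conclusion
fails in dimension two. Indeed, every normed plane embeds linearly and
isometrically in $L_1$ \cite{Herz}, so the quotient \eqref{eq:T}, formed with
$\|\cdot\|_p$, is positive definite on $\ell_p^2$. The dimension bound is
therefore optimal for $p>4$. We do not settle dimension three for $2<p\le4$.

\section{Background}\label{sec:back}

\subsection{The power series}

As in the classical cases \cite{BDK,CR}, we obtain a power series from the signs
of finite differences. Let
$\Delta_h^k\varphi(\rho)=\sum_{s=0}^k(-1)^{k-s}\binom ks\varphi(\rho+sh)$. We
use Bernstein's theorem \cite[Chapter IV]{Widder}: if $\varphi:[0,1)\to\R$
satisfies $\Delta_h^k\varphi(\rho)\ge0$ whenever $k\ge0$, $h>0$, $\rho\ge0$ and
$\rho+kh<1$, then $\varphi$ is, on $[0,1)$, the sum of a power series with
nonnegative coefficients. No continuity is assumed in this statement.

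In this subsection $\kappa=F(a,b,c)$ is positive definite on the finitely
supported sequences. These attain every triple $(a,b,c)$, so it is enough to
establish \eqref{eq:main} for them.

\begin{lemma}\label{lem:split}
Let $x_i,y_i$, $1\le i\le m$, be finitely supported sequences with
$a_i=\|x_i\|_p^p+\|y_i\|_p^p>0$. For $0\le\rho\le1$ put
\[
M(\rho)=\bigl[F\bigl(a_i,a_j,\;c(x_i,x_j)+\rho\,c(y_i,y_j)\bigr)\bigr]_{i,j=1}^m.
\]
There are matrices $M_n\succeq0$ such that $M(\rho)=\sum_nM_n\rho^n$ for
$0\le\rho<1$, and $\sum_nM_n\preceq M(1)$.
\end{lemma}

\begin{proof}
Fix $k\ge0$, $h>0$ and $\rho\ge0$ with $r=1-\rho-kh\ge0$, and let $N\ge1$. Take
disjoint blocks of coordinates
\[
X,\qquad Y,\qquad Y_{s,0},\,Y_{s,1}\ \ (1\le s\le k),\qquad Z_l\ \ (1\le l\le N),
\]
each a copy of one finite set that supports all the $x_i$ and $y_i$. For
$\sigma\in\{0,1\}^k$ define $z_{i\sigma l}$ to be $x_i$ on $X$,
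$\rho^{1/p}y_i$ on $Y$, $h^{1/p}y_i$ on each $Y_{s,\sigma_s}$, $r^{1/p}y_i$ on
$Z_l$, and zero elsewhere. Then $\|z_{i\sigma l}\|_p^p=a_i$, and additivity
gives
\[
c(z_{i\sigma l},z_{j\sigma'l'})=c(x_i,x_j)
+\bigl(\rho+h\,\#\{s:\sigma_s=\sigma'_s\}+r\,\mathbf 1[l=l']\bigr)c(y_i,y_j).
\]
In particular, the entries of $M(\rho)$ are defined.

Let $\lambda\in\R^m$ and $\varphi=\lambda^\top M\lambda$. Give $z_{i\sigma l}$
the coefficient $\lambda_i(-1)^{\sigma_1+\dots+\sigma_k}$. Exactly
$2^k\binom ks$ pairs $(\sigma,\sigma')$ agree in precisely $s$ places, and they
carry the sign $(-1)^{k-s}$. So the quadratic form of $\kappa$ equals
\begin{equation}\label{eq:form}
2^k\bigl(N\Delta_h^k\varphi(\rho+r)+N(N-1)\Delta_h^k\varphi(\rho)\bigr).
\end{equation}
This is nonnegative for all $N$, whence $\Delta_h^k\varphi(\rho)\ge0$. By
Bernstein's theorem, $\varphi(\rho)=\sum_n\varphi_n\rho^n$ on $[0,1)$ with
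$\varphi_n\ge0$. The case $k=1$ shows that $\varphi$ is nondecreasing on
$[0,1]$, so $\sum_n\varphi_n\le\varphi(1)$. By polarization $M(\rho)$ is a power
series with symmetric coefficients $M_n$, and uniqueness of coefficients gives
$\lambda^\top M_n\lambda=\varphi_n$.
\end{proof}

\begin{proof}[Proof of necessity and uniqueness in Theorem~\ref{thm:p}]
\emph{Step 1: the coefficients.} Fix $a,b>0$. Apply Lemma~\ref{lem:split} with
$m=2$, $x_1=x_2=0$, $\|y_1\|_p^p=a$, $\|y_2\|_p^p=b$ and $c(y_1,y_2)=c_+$. The
off-diagonal entry gives unique numbers $\alpha_n(a,b)$ with
\begin{equation}\label{eq:series}
F(a,b,c)=\sum_n\alpha_n(a,b)c^n\qquad(0\le c<c_+).
\end{equation}
Singular kernels vanish in this range, so \eqref{eq:main} is unique.

If $p>1$, the choice $c(y_1,y_2)=c_-$ gives a second power series, valid on
$(c_-,0]$. To compare the two, take $0<s<\min(a,b)$ so small that
$c_-(a-s,b-s)<-s/2$. Choose $x_1,x_2$ with
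\[
\|x_1\|_p^p=a-s,\qquad\|x_2\|_p^p=b-s,\qquad c(x_1,x_2)=-s/2,
\]
and $y_1=y_2$ with $\|y_1\|_p^p=s$. The lemma shows that $F(a,b,\cdot)$ is real
analytic on $(-s/2,s/2)$. Hence the two series have the same coefficients, and
\eqref{eq:series} holds on $(c_-,c_+)$.

\emph{Step 2: every term is a kernel.} Put $\kappa_n(f,g)=\alpha_n(a,b)c^n$.
Apply the lemma with all $x_i=0$ and arbitrary nonzero $y_i$. By Step 1,
$M_n=[\kappa_n(y_i,y_j)]$. So every $\kappa_n$ is positive definite. The series
$\sum_n\kappa_n$ converges on the diagonal, hence absolutely everywhere by the
Cauchy--Schwarz inequality. The remainder $\nu=\kappa-\sum_n\kappa_n$ is a
positive definite Tanimoto-type kernel. It vanishes unless $c=c_+$, or $p>1$ and
$c=c_-$.

\emph{Step 3: admissibility.} Let $a_1,\dots,a_m>0$, $\lambda\in\R^m$ and
$0<s<\min_ia_i$. With distinct coordinate vectors $e_0,e_{il}$, put
\[
z_{il}=s^{1/p}e_0+(a_i-s)^{1/p}e_{il}\qquad(1\le l\le N).
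\]
Any two different vectors of this family have $c=s$. Evaluate the quadratic form
of $\kappa_n$ with the coefficients $\lambda_i/N$ and let $N\to\infty$. The
limit is $s^n\sum_{i,j}\lambda_i\lambda_j\alpha_n(a_i,a_j)$, so $\alpha_n$ is
positive definite. Summability was shown in Step 2.

If $p>2$, then $|c(f,-f)|=(2^{p-1}-1)a>a$. For $n\ge1$ the inequality
$|\kappa_n(f,-f)|\le\kappa_n(f,f)$ therefore forces $\alpha_n(a,a)=0$ for every
$a$, and so $\alpha_n=0$.

\emph{Step 4: the remainder.} Let $p\le1$. If $a=b$, then $c=c_+$ means $f=g$,
and we put $\beta(a)=\nu(f,f)\ge0$. If $a<b$, take $f=a^{1/p}e_0$ and
$g_l=f+(b-a)^{1/p}e_l$, $1\le l\le N$. Then $c(f,g_l)=a=c_+(a,b)$. For
$l\ne l'$ we have $c(g_l,g_{l'})=a<c_+(b,b)$, so $\nu(g_l,g_{l'})=0$. The
Cauchy--Schwarz inequality gives
\[
N^2\nu(f,g_1)^2\le\nu(f,f)\cdot N\nu(g_1,g_1).
\]
As $N$ is arbitrary, $\nu(f,g_1)=0$. Thus $\nu$ vanishes whenever $a\ne b$, and
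it is singular.

Let $p>1$. Denote by $\nu_\pm(a,b)$ the value of $\nu$ at $c=c_\pm$, and put
$\beta_0=(\nu_++\nu_-)/2$, $\beta_1=(\nu_+-\nu_-)/2$. On the vectors
$\pm a_i^{1/p}e_0$, the coefficients $\lambda_i$ give the quadratic form
$4\sum\lambda_i\lambda_j\beta_0(a_i,a_j)$. The coefficients $\pm\lambda_i$ give
$4\sum\lambda_i\lambda_j\beta_1(a_i,a_j)$. So $\beta_0$ and $\beta_1$ are
positive definite, and $\nu$ is singular.
\end{proof}

\subsection{Fixed dimension}

In a fixed dimension there is no room for the blocks of Lemma~\ref{lem:split}.
Instead we average the feature map over a small surface, and show that the
average has zero derivative in a transversal direction. The idea of integrating
out two variables and using the flatness of $|t|^p$ in the remaining one comes
from the translation invariant case \cite{Zas}. Here the averaging has to be
local, and it has to allow for the dependence on the two norms. We begin with an
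estimate in one variable.

\begin{lemma}\label{lem:ibp}
Let $p>2$, $k\in\{0,1\}$, $\delta\ge0$ and $Q(s)=s^2(\delta+s)^{p-2}$. Let
$D\in C^2[0,\varepsilon]$ and $h\in C^1[0,\varepsilon]$ satisfy
$h(\varepsilon)=0$ and
\begin{equation}\label{eq:hyp}
sD'(s)\ge Q(s)/C_0,\qquad s^2|D''(s)|\le C_0Q(s),\qquad
|h(s)|+s|h'(s)|\le C_0s^k.
\end{equation}
Let $\tau>0$, and let $G$ be continuous on $[D(0),D(\varepsilon)+\tau]$, with
$|G|\le\eta(s)$ on $[D(s),D(s)+\tau]$ for a measurable function $\eta$. Then
\[
\left|\int_0^\varepsilon\bigl(G(D+\tau)-G(D)\bigr)h\,ds\right|
\le C\int_0^\varepsilon\frac{\eta(s)\,s^k\,\tau}{\tau+Q(s)}\,ds,
\]
where $C$ depends only on $C_0$ and $p$.
\end{lemma}

\begin{proof}
Put $\zeta=Q/(\tau+Q)$ and split $h=h(1-\zeta)+h\zeta$. The first part obeys the
bound, because $1-\zeta=\tau/(\tau+Q)$. The second part equals
$\int_0^\varepsilon B'q\,ds$, where
\[
B(s)=\int_{D(s)}^{D(s)+\tau}G(z)\,dz,\qquad q=\frac{h\zeta}{D'}.
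\]
We have $\zeta/D'\le C_0s/(\tau+Q)$, $|\zeta'|\le p\zeta/s$ and
$|D''|/D'\le C_0^2/s$. Therefore $q(0+)=q(\varepsilon)=0$ and
$|q'|\le Cs^k/(\tau+Q)$. Integrate by parts and use $|B|\le\tau\eta$.
\end{proof}

Now let $\kappa$ be as in Theorem~\ref{thm:fin}. We restrict it to $\ell_p^d$,
where $d=4$, or $d=3$ and $p>4$, and drop the subscript of the norm. Write
\[
\kappa(f,g)=H\bigl(\|f\|,\|g\|,\|f-g\|^p\bigr)=\langle\Phi(f),\Phi(g)\rangle.
\]
The function $H(r,r',z)$ is continuous for $r,r'>0$ and
$|r-r'|^p\le z\le(r+r')^p$. Hence the Hilbert space valued map $\Phi$ is
continuous too. For $0\ne u\in\ell_p^{d-1}$ and $|t|<1$ define
\[
x(t,u)=\bigl(t\|u\|,\;(1-|t|^p)^{1/p}u\bigr)\in\ell_p^d,
\]
so that $\|x(t,u)\|=\|u\|$. Let $u_0=(d-1)^{-1/p}(1,\dots,1)$, a unit vector of
$\ell_p^{d-1}$.

\begin{lemma}\label{lem:avg}
Every neighborhood of $u_0$ carries a compactly supported probability measure
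$P$ such that $V(t)=\int\Phi(x(t,u))\,dP(u)$ satisfies $\|V(t)-V(-t)\|=o(t)$ as
$t\downarrow0$.
\end{lemma}

\begin{proof}
The unit sphere of $\ell_p^{d-1}$ is smooth near $u_0$. Let $U(\xi)$,
$\xi\in\R^{d-2}$, be a smooth regular local parametrization with $U(0)=u_0$. For
a small $\varepsilon>0$, let $\xi$ have a smooth density $\pi$ supported in
$|\xi|<\varepsilon/2$. Put $r=1$ if $d=4$. If $d=3$, let $r$ be uniform on
$[1-\varepsilon,1+\varepsilon]$ and independent of $\xi$. We take for $P$ the
law of $rU(\xi)$.

\emph{Reduction to one variable.} Consider two points $u=rU(\xi)$ and
$v=r'U(\xi')$. Put $\delta=|r-r'|$, $D=\|u-v\|^p$, and
\[
G(z)=H\bigl(r,r',t^p\delta^p+(1-t^p)z\bigr)-H(r,r,0),\qquad
\tau=\frac{t^p\bigl((r+r')^p-\delta^p\bigr)}{1-t^p}.
\]
For small $\varepsilon$ and $t$, the function $G$ is defined on $[\delta^p,1]$,
and $D+\tau\le1$, $0<\tau\le Ct^p$. By uniform continuity of $H$ on compact
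sets, $|G(z)|\le\omega(z)$, where $\omega$ is a bounded nondecreasing function
on $[0,\infty)$, independent of $t,r,r'$, with $\omega(0+)=0$. We have
\begin{align*}
\|x(\pm t,u)-x(\pm t,v)\|^p&=t^p\delta^p+(1-t^p)D,\\
\|x(t,u)-x(-t,v)\|^p&=t^p\delta^p+(1-t^p)(D+\tau),
\end{align*}
and therefore
\begin{equation}\label{eq:V}
\|V(t)-V(-t)\|^2=2\iint\bigl(G(D)-G(D+\tau)\bigr)\,dP(u)\,dP(v).
\end{equation}
Fix $r,r',\xi$ and use polar coordinates $\xi'=\xi+s\theta$, with $|\theta|=1$
and $0\le s\le\varepsilon$. The weight in the variable $s$ is
$h(s)=s^k\pi(\xi+s\theta)$, where $k=d-3$. It vanishes at $s=\varepsilon$. Once
$\varepsilon$ is fixed, it satisfies the last inequality of \eqref{eq:hyp}
uniformly in $\xi$ and $\theta$.

\emph{The derivatives of $D$.} Put $e=e(s)=U(\xi+s\theta)$ and
$w=r'e(s)-re(0)$, so that $D=\|w\|^p$. With a dot denoting $d/ds$,
\[
w=(r'-r)e+rs\dot e+O(s^2).
\]
Here and in this paragraph the constants are uniform for small $\varepsilon$.
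Let $J(y)=|y|^{p-2}y$ act on each coordinate. Then
\[
D'=pr'\langle J(w),\dot e\rangle,\qquad
D''=p(p-1)\sum_i|w_i|^{p-2}\dot w_i^2+p\langle J(w),\ddot w\rangle
=O\bigl((\delta+s)^{p-2}\bigr).
\]
For real $y,\tilde y$ we have
\[
J(y+\tilde y)-J(y)=(p-1)\,\tilde y\int_0^1|y+\sigma\tilde y|^{p-2}\,d\sigma.
\]
By homogeneity and compactness, the integral lies between two positive multiples
of $(|y|+|\tilde y|)^{p-2}$. Differentiating $\|e\|^p=1$ gives
$\langle J((r'-r)e),\dot e\rangle=0$. Now take $y=(r'-r)e_i$ and
$\tilde y=rs\dot e_i$, multiply by $\dot e_i$, and sum over $i$. All terms are
nonnegative. All the $|e_i|$, and at least one $|\dot e_i|$, are bounded away
from zero. Hence
\[
\bigl\langle J\bigl((r'-r)e+rs\dot e\bigr),\dot e\bigr\rangle
\ge C^{-1}s(\delta+s)^{p-2}.
\]
The error $O(s^2)$ in $w$ changes the left side by $O(s^2(\delta+s)^{p-2})$.
So \eqref{eq:hyp} holds, uniformly in $r,r',\xi,\theta$, for every sufficiently
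small fixed $\varepsilon$.

\emph{The estimate.} Since $D+\tau\le C(\delta+s+t)^p$, Lemma~\ref{lem:ibp}
bounds \eqref{eq:V} by
\[
C\,\mathbb E\int_0^\varepsilon
\frac{\omega\bigl(C(\delta+s+t)^p\bigr)\,s^k\,t^p}{t^p+s^2(\delta+s)^{p-2}}\,ds,
\]
where the expectation is over $\delta$. If $d=4$, then $\delta=0$ and $k=1$.
Replacing $s$ by $ts$ gives the bound
\[
Ct^2\int_0^\infty\frac{\omega\bigl(Ct^p(1+s)^p\bigr)\,s}{1+s^p}\,ds.
\]
As $p>2$, this is $o(t^2)$ by dominated convergence. If $d=3$, then $k=0$ and
$\delta$ has a bounded density. Replacing $(s,\delta)$ by $(ts,t\delta)$ gives
the bound
\[
Ct^2\int_0^\infty\!\!\int_0^\infty
\frac{\omega\bigl(Ct^p(1+\delta+s)^p\bigr)}{1+s^2(\delta+s)^{p-2}}\,ds\,d\delta.
\]
Without the factor $\omega$, the inner integral is at most
$C\min(1,\delta^{1-p/2})$. This is integrable in $\delta$ because $p>4$, and
dominated convergence again gives $o(t^2)$.
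\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fin}]
For $0<s<1$ put $z(t,u,s)=\|x(t,u)-x(s,u_0)\|^p$. This is a $C^2$ function,
since $p>2$. At $(t,u)=(0,u_0)$ it satisfies
\begin{equation}\label{eq:z}
z=s^p+\bigl(1-(1-s^p)^{1/p}\bigr)^p,\qquad z_s>0,\qquad z_t=-ps^{p-1}\ne0.
\end{equation}
Let $\chi\in C_c^1(0,1)$ and $W=\int\Phi(x(s,u_0))\chi(s)\,ds$. Define
\[
R(t,u)=\langle\Phi(x(t,u)),W\rangle=\int H(\|u\|,1,z)\,\chi(s)\,ds.
\]
For $(t,u)$ near $(0,u_0)$ we have $z_s>0$ on the support of $\chi$, and
\begin{equation}\label{eq:R}
\partial_tR(t,u)=-\int H(\|u\|,1,z)\,
\partial_s\!\left(\frac{\chi z_t}{z_s}\right)ds.
\end{equation}
Indeed, if $H(\|u\|,1,\cdot)$ is replaced by a polynomial, this follows from the
chain rule and integration by parts. For fixed $u$, uniform approximation by
polynomials gives it in general. By \eqref{eq:R}, $\partial_tR$ is jointly
continuous near $(0,u_0)$.

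Take $P$ from Lemma~\ref{lem:avg}, supported close to $u_0$. Then
\[
\int\partial_tR(0,u)\,dP(u)
=\lim_{t\downarrow0}\frac{\langle V(t)-V(-t),W\rangle}{2t}=0.
\]
Shrinking the support gives $\partial_tR(0,u_0)=0$. At this point, by
\eqref{eq:z}, the function $\chi z_t/z_s$ runs through all of $C_c^1(0,1)$ as
$\chi$ does. So \eqref{eq:R} shows that $H(1,1,z(0,u_0,s))$ is constant in $s$.
Since $z(0,u_0,s)$ increases from $0$ to $2$, the function $H(1,1,\cdot)$ is
constant on $[0,2]$.

Return to the whole space $L_p$, with a feature map $\Phi$. Unit vectors with
$\|f-g\|^p\le2$ satisfy
\[
\|\Phi(f)-\Phi(g)\|^2=2H(1,1,0)-2H\bigl(1,1,\|f-g\|^p\bigr)=0.
\]
The unit sphere is connected, so $\Phi$ is constant on it. Applying this to the
kernels $\kappa(rf,rg)$, $r>0$, we see that $\Phi(f)$ depends only on $\|f\|$.
\end{proof}

For $d=4$ the argument needs only unit vectors. It thus also shows that, for
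$2<p<\infty$, every continuous positive definite function of the distance on the
unit sphere of $\ell_p^4$ is constant.

\section{Explicit feature from a Tanimoto-type kernel}\label{sec:feat}

We build the features from direct sums and tensor products, as in
\cite{SB,Tripp}.

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:p}]
A singular kernel is positive definite. For $p\le1$ it is diagonal. For $p>1$ it
is block diagonal, with one block for each line $\R e$. On that line
\[
\nu(se,te)=\beta_0(a,b)+\beta_1(a,b)\sgn s\,\sgn t
\]
is a sum of two positive definite kernels. This settles the case $p>2$.

For $p\le2$ we use Schoenberg's embedding \cite{Sch38}, a map $\psi$ into a real
Hilbert space with $\psi(0)=0$ and $\|\psi(f)-\psi(g)\|^2=\|f-g\|_p^p$. For
$p=2$ it is the identity. For $p<2$ one can take
\[
\psi(f)(x,t)=C_p\bigl(1-e^{itf(x)}\bigr)|t|^{-(1+p)/2}
\]
in $L_2(\mathcal D\times\R;\mathbb C)$, regarded as a real space, with a
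normalizing constant $C_p$. For $p=1$ the indicator of $A_f$ serves equally well
\cite{SB}. Then $\langle\psi(f),\psi(g)\rangle=c(f,g)$. Let $v_n$ and $\phi_\nu$
be feature maps of $\alpha_n$ and $\nu$, and put
\[
\phi(f)=\phi_\nu(f)\oplus\bigoplus_{n=0}^\infty v_n(a)\otimes\psi(f)^{\otimes n}.
\]
Admissibility says that $\phi(f)$ has finite norm. The inner product
$\langle\phi(f),\phi(g)\rangle$ is the absolutely convergent sum
\eqref{eq:main}.
\end{proof}

The Jaccard index of finite sets is strictly positive definite \cite{BJD}. For
$p\le1$ we can say exactly which members of the class share this property.

\begin{proposition}\label{prop:strict}
Let $p\le1$ and let $L_p$ be infinite dimensional. The kernel \eqref{eq:main} is
strictly positive definite if and only if, for every $a>0$, either $\beta(a)>0$
or $\alpha_n(a,a)>0$ for infinitely many $n$.
\end{proposition}

\begin{proof}
If the condition fails at $a$, then $F(a,a,\cdot)$ is a polynomial on $[0,a]$,
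of degree less than some $k\ge1$. In the proof of Lemma~\ref{lem:split} take
$m=N=1$, $x_1=0$, $\|y_1\|_p^p=a$, $\rho=0$ and $h=1/k$. The resulting $2^k$
vectors are distinct, and the form \eqref{eq:form} is zero.

Conversely, suppose that the quadratic form of $\kappa$ vanishes for distinct
$f_1,\dots,f_m$ and coefficients $\lambda_i$. Then so do the forms of $\nu$ and
of every $\kappa_n=\alpha_n(a,b)c^n$. Put $a_i=\|f_i\|_p^p$. The first of these
forms gives $\lambda_i^2\beta(a_i)=0$. For $i\ne j$, the number
$\gamma_{ij}=c(f_i,f_j)/\sqrt{a_ia_j}$ lies in $[0,1)$, while $\gamma_{ii}=1$.
Hence $[\gamma_{ij}^n]\succeq\frac12I$ for large $n$. Multiply entrywise by
$[\alpha_n(a_i,a_j)(a_ia_j)^{n/2}]\succeq0$. By the Schur product theorem,
\[
0=\sum_{i,j}\lambda_i\lambda_j\kappa_n(f_i,f_j)
\ge\frac12\sum_i\lambda_i^2\alpha_n(a_i,a_i)a_i^n
\]
for all large $n$. The condition now forces every $\lambda_i$ to be zero.
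\end{proof}

\section{Other kernels from the Tanimoto kernel}

From now on the space is an infinite dimensional $L_1$. A common way to obtain a
new kernel is to apply a function to an old one. For \eqref{eq:T} the natural
variable turns out to be the Dice coefficient
\[
S=\frac{2\kT}{1+\kT}=\frac{2c}{a+b}.
\]

\begin{corollary}\label{cor:phi}
For an arbitrary function $\varphi:[0,1]\to\R$, the kernel $\varphi(\kT)$ is
positive definite if and only if
\[
\varphi(t)=\sum_{n=0}^\infty w_n\left(\frac{2t}{1+t}\right)^n
+w_\infty\mathbf 1[t=1],\qquad w_n,w_\infty\ge0,\quad\sum_nw_n<\infty.
\]
It is then strictly positive definite if and only if $w_\infty>0$ or infinitely
many $w_n$ are positive.
\end{corollary}

\begin{proof}
For $a=b=1$ we have $S=c$, and $\kT$ takes all values in $[0,1]$. So
Theorem~\ref{thm:1} gives the formula, with $w_n=\alpha_n(1,1)$ and
$w_\infty=\beta(1)$. Conversely, $1/(a+b)=\int_0^\infty e^{-sa}e^{-sb}\,ds$ is
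positive definite, so $\alpha_n=w_n2^n(a+b)^{-n}$ is admissible. The last claim
is Proposition~\ref{prop:strict}.
\end{proof}

For example, let $s>0$. The power $\kT^s=(S/(2-S))^s$ is positive definite
exactly when $s$ is an integer, since otherwise it is not a power series in $S$.
The kernel $\exp(-\gamma(1-\kT)^s)$ with $s>1$ is not positive definite for any
$\gamma>0$. Its derivative in $S$ tends to zero as $S\uparrow1$, which is
impossible for a nonconstant series with nonnegative coefficients. For $s=2$,
Gosnell and Evangelou \cite{GE} showed by an example that positive definiteness
can fail.

\section{Quotients of piecewise linear functions}

Szedmak and Bach also wrote \eqref{eq:T} as a quotient of piecewise linear
functions. A natural family of such quotients is the symmetric Tversky index
\cite{JBG}, which gives different weights to the smaller and the larger of the
two set differences:
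\[
\kappa_{u,v}(f,g)=\frac{c}{c+u\,(\min(a,b)-c)+v\,(\max(a,b)-c)},
\qquad u,v\ge0,\quad u+v>0.
\]
The kernel \eqref{eq:T} is $\kappa_{1,1}$. The case $u=v$ was studied for binary
data by Gower and Legendre \cite{GL}.

\begin{corollary}
The kernel $\kappa_{u,v}$ is positive definite if and only if $v\ge u$ and
$u+v\ge1$. It is strictly positive definite if and only if $v\ge u$ and $u+v>1$.
\end{corollary}

\begin{proof}
Put $L=u\min(a,b)+v\max(a,b)>0$ and $\theta=u+v-1$. Then
$\kappa_{u,v}=c/(L-\theta c)$, and the denominator is positive. The Taylor
coefficients at $c=0$ are $\alpha_0=0$ and $\alpha_n=\theta^{n-1}L^{-n}$,
$n\ge1$.

If the kernel is positive definite, then so are these coefficients, by
Theorem~\ref{thm:1}. From $\alpha_2(a,a)\ge0$ we get $\theta\ge0$. For $r>1$ the
inequality $\alpha_1(1,r^2)^2\le\alpha_1(1,1)\alpha_1(r^2,r^2)$ reads
$u+vr^2\ge(u+v)r$, that is, $vr\ge u$. Letting $r\downarrow1$ gives $v\ge u$.

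Conversely, if $v\ge u$, then
\[
\frac1L=\int_0^\infty e^{-sua}e^{-sub}
\min\bigl(e^{-s(v-u)a},e^{-s(v-u)b}\bigr)\,ds
\]
is positive definite, because $\min$ is positive definite on $(0,\infty)$. If
also $\theta\ge0$, then every $\alpha_n$ is positive definite. Moreover
$0\le\theta c<L$, so the geometric series converges to $\kappa_{u,v}$. By
Proposition~\ref{prop:strict}, the kernel is strictly positive definite exactly
when $\theta>0$.
\end{proof}

\end{document}
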